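# Estimating Dominance Norms of Data Streams with Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of multiple signals consists of tuples $(i,a)$, each reporting that some signal has value $a\le M$ at a point $i\le n$. Its max-dominance norm is the sum, over all points, of the largest value reported there. Cormode and Muthukrishnan gave a sketch for this norm that also allows tuples to be deleted. Its space grows as $\epsilon^{-3}$ and its time per item as $\epsilon^{-4}$. Later sketches for the norm are cheaper, but give up deletions.

We present a linear sketch that supports deletions and returns a $1\pm\epsilon$ approximation with probability $1-\delta$. It requires that, at query time, the multiplicities are nonnegative and sum to at most $N$. It uses $O(\epsilon^{-2}\log\frac1\delta\,\log(nM)\log\log N)$ bits and $O(\log\frac1\delta+\log\log\frac1\epsilon)$ worst-case time per item on a word RAM. If every multiplicity is 0 or 1 at query time, a variant with time $O(\log\frac1\delta\log\frac1\epsilon)$ avoids the factor $\log\log N$. We prove that the space of this variant is optimal when $\epsilon$ is below a fixed constant, $M\ge2$, and $n\ge(\epsilon^{-2}\log\frac1\delta)^{1+\Omega(1)}$.

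## 1 Introduction

Monitoring systems usually observe many signals over one domain. A network operator, for instance, receives traffic reports on the same addresses from many links and many time periods. One useful summary is the total load that would result if every address reached its peak at once. Cormode and Muthukrishnan [4] named this quantity the max-dominance norm and showed that it can be approximated in polylogarithmic space.

Reports are also withdrawn, because they expire or turn out to be wrong. The main algorithm of [4], which is based on stable distributions, can subtract an earlier tuple. Subsequent work on the norm reduced the cost by keeping samples or maxima, and these cannot be repaired after a deletion. Our goal is to keep deletions while bringing the space close to its minimum and making the time per item almost independent of the accuracy.

### 1.1 Data Stream Model

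Each item of the stream inserts or deletes a tuple $(i,a)$, with *key* $i\in[n]$ and *value* $a\in[M]$, where $n\ge2$. Let $f(i,a)$ be the number of insertions of $(i,a)$ minus the number of deletions. The tuple is *live* if $f(i,a)>0$.

We assume that at query time $f\ge0$ and $\sum f(i,a)\le N$, for a known $N\ge4$. The length of the stream is unrestricted. If $f$ takes only the values 0 and 1 at query time, we speak of a *set stream*. The stream and the query time do not depend on the random choices of the algorithm.

Throughout, $0<\epsilon\le1/2$ and $0<\delta\le1/3$. Logarithms are to base 2, $L=\log\frac1\delta$, and $\log\log\frac1\epsilon$ is read as at least 1. Space is measured in bits and includes all random seeds. Time is measured on a word RAM with words of $\Omega(\log(nMN/\epsilon)+\log L)$ bits, on which arithmetic and finding the leading bit take constant time. Seeds and primes are chosen before the stream begins.

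We use the standard hash functions from $[n]$ to a range of size $Q$. One takes a random polynomial of degree less than $d$ modulo a prime of size $\Theta(n+Q)$ that is at least $\max(n,Q)$, and reduces it modulo $Q$. The values are $d$-wise independent, and each outcome has probability at most $2/Q$. For constant $d$, such a function takes $O(\log(nQ))$ bits and constant time.

### 1.2 Dominance Norms and Deletions

Let $w_i$ be the largest $a$ for which $(i,a)$ is live, or 0 if there is none. The max-dominance norm is
$$D=\sum_i w_i .$$
For $M=1$ this is the number of distinct live keys.

Values make deletions harder in two ways. First, deleting the largest value of a key exposes the next one, so smaller values cannot be discarded. Second, deletions can shrink $D$ by an arbitrary factor. A tuple that is negligible on arrival may later make up most of the norm, and it must then be known to relative precision $\epsilon$. Each update must therefore prepare for every degree of importance that its tuple might come to have.

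### 1.3 Our Results

1. We give a linear sketch of $O(\epsilon^{-2}L\log(nM)\log\log N)$ bits that estimates $D$ under deletions, with worst-case time $O(L+\log\log\frac1\epsilon)$ per item (Theorem 2).

   For comparison, suppose that $n$, $M$, $N$ and the stream length are polynomially related. The main theorem of [4] then gives $O(\epsilon^{-3}L\log n\log\log n)$ bits and $O(\epsilon^{-4}L\log^2n)$ time. We save a factor $1/\epsilon$ in space. In the time bound, we remove the dependence on $n$ and $M$ and replace the factor $\epsilon^{-4}$ by an additive $\log\log\frac1\epsilon$.

2. For set streams we obtain $O(\epsilon^{-2}L\log(nM))$ bits and $O(L\log\frac1\epsilon)$ time per item.

3. For $\epsilon$ below a fixed constant, $M\ge2$ and $n\ge(\epsilon^{-2}L)^{1+\Omega(1)}$, every algorithm needs $\Omega(\epsilon^{-2}L\log(nM))$ bits, even on set streams (Theorem 4). In this range the second space bound is optimal. The first is within a factor $O(\log\log N)$ of optimal once $N\ge 2n\log M$.

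### 1.4 Related Work

For insertions only, Pavan and Tirthapura [13] estimate max-dominance by counting distinct elements in a stream of intervals. They use $O(\epsilon^{-2}L\log(nM))$ bits and $O(L\log(nM/\epsilon))$ amortized time, and their method was refined by Sun and Poon [17]. Max-stable sketches [16], max-distinct sketches [3] and weighted cardinality sketches [14] estimate this quantity or a special case of it, using idealized hash functions. None of these methods supports deletions. The same holds for the space-optimal distinct elements algorithms of Błasiok [2] and Karayel [12].

With deletions, the closest work besides [4] is the sketch of Kane, Nelson and Woodruff [11] for $M=1$. For constant $\delta$ it uses $O(\epsilon^{-2}\log n(\log\frac1\epsilon+\log\log N))$ bits and constant time. There are two known ways to apply it to max-dominance:

- Replace $(i,a)$ by $a$ separate elements. This keeps the space small, but costs time $\Theta(a)$.
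- Run one copy for each power of $1+\epsilon$, as in [4]. This multiplies both space and time by $\epsilon^{-1}\log M$.

The range-efficient moment sketches of Tirthapura and Woodruff [19] likewise have update time polynomial in $1/\epsilon$. We know of no earlier algorithm with deletions whose update time is polylogarithmic in both $M$ and $1/\epsilon$. Du, Mitzenmacher, Woodruff and Yang [5] show that, already for $M=1$, a factor $\log\log N$ in the space cannot be avoided in general. Our proofs do not use their result.

Several of our ingredients are borrowed. Priorities are from Duffield, Lund and Thorup [6], and counters modulo random primes are from [11]. Separate treatment of heavy and light keys is familiar from fast moment estimation [10]. We correct a cheap, biased estimate by a few expensive ones, which is the principle of multilevel Monte Carlo [8, 15]. Precision sampling [1] is a related idea in streaming. The lower bound uses geometrically scaled layers, as in the augmented indexing arguments of [9].

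## 2 Rough Estimates Using Priorities

We begin with a constant-factor approximation, which the main algorithm uses to choose its scale. Both algorithms are built from small registers that test whether any live tuple has been routed to them.

**Definition 1.** *A* counter of strength $k$ *is a register, updated using a random seed, with two properties. If no live tuple is routed to it, it is zero. For any fixed routing that sends it a live tuple, it is nonzero with probability at least $1-1/k^2$.* Many counters may share a seed.

**Lemma 1.** *For each $k\ge2$ there is a counter of strength $k$ with*

*(a) $O(\log k+\log\log N)$ bits and constant update time;*

*(b) for set streams, $O(\log k)$ bits and $O(\log k)$ update time.*

*Proof.* (a) Choose $p$ uniformly from the first $\lceil k^2\log N\rceil$ primes, and keep the net number of routed tuples modulo $p$. A positive integer that is at most $N$ has at most $\log N$ prime factors.

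(b) We use a theorem of Thorup [18]. Let $\alpha$ be a uniform odd $\omega$-bit integer and $\beta$ an independent uniform $\omega$-bit integer. Sample the $\omega$-bit integer $x$ if $\alpha x\bmod2^\omega\le\beta$. Then, for any assignment of elements of a commutative monoid to the integers $x$, not all zero, the sampled sum is nonzero with probability at least $1/8$.

Encode tuples in $\omega=\lceil\log(nM)\rceil$ bits and work modulo 2. Keep one parity for each of $\lceil2\log k/\log(8/7)\rceil$ independent samplers. ∎

Put $\lambda=\log\log N$ in case (a) and $\lambda=1$ in case (b). In both cases a counter has $O(\lambda\log k)$ bits.

Fix a prime $P\in[n,2n]$. Let $u(i)=1+((\alpha i+\beta)\bmod P)$, with $\alpha,\beta$ independent and uniform modulo $P$. The $u(i)$ are pairwise independent and uniform on $[P]$. The *priority* of a tuple is
$$\pi(i,a)=aP/u(i)\in[a,\,2nM].$$
For $x>0$, let $A(x)$ be the number of keys with $w_i>0$ and $\pi(i,w_i)\ge x$.

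**Lemma 2.** *We have $0\le\sum_i\min(1,w_i/x)-\mathbb E A(x)\le1$ and $\operatorname{Var}A(x)\le\mathbb EA(x)$.*

*Proof.* Key $i$ is counted with probability $\min(1,\lfloor w_iP/x\rfloor/P)$. This falls short of $\min(1,w_i/x)$ by at most $1/P\le1/n$. The variance bound follows from pairwise independence. ∎

**Theorem 1.** *With $O(L\lambda\log(nM))$ bits and $O(L)$ time per item, one can find an integer $J$ such that, if $D>0$, then $D/400<2^J<100D$ with probability at least $1-\delta/4$. If $D=0$, the algorithm always reports this.*

*Proof.* Keep a counter of strength 10 for each possible value of $\lfloor\log\pi(i,a)\rfloor$. Return the highest index with a nonzero counter, or $-\infty$ if there is none. When $D=0$ the answer is always $-\infty$.

Suppose $D>0$. By Lemma 2 and Markov's inequality, $A(100D)=0$ with probability at least $0.99$.

If some $w_i\ge D/200$, then $A(D/200)\ge1$ always. Otherwise $\mathbb EA(D/200)\ge199$, and Chebyshev's inequality gives $A(D/200)\ge1$ with probability at least $0.99$.

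Finally, the highest counter that has a live tuple is nonzero with probability at least $0.99$. One run therefore succeeds with probability at least $0.97$. Take the median of $O(L)$ independent runs. ∎

## 3 Max-Dominance Norm via Multilevel Correction

### 3.1 Block Sketches

Our basic tool estimates a sum over a small set of keys, called a *block*. It comes in levels $\ell=0,1,2,\dots$ of increasing size and accuracy.

For a positive integer $x$, let $\langle x\rangle_\ell$ keep the leading bit of $x$ and the next $\lceil2\ell/3\rceil$ bits, setting the rest to zero. This truncation is nondecreasing in $x$, and $\langle x\rangle_\ell\ge(1-2^{-2\ell/3})x$.

A *value map* assigns to each tuple an integer $v(i,a)\in[1,2nM]$ that is nondecreasing in $a$. We will use $v(i,a)=a$ and $v(i,a)=\lfloor\pi(i,a)\rfloor$. Write $v_i=v(i,w_i)$, with $v_i=0$ if $w_i=0$.

A function $g$ is *admissible with height $H$* if it is nondecreasing, $g(0)=0$, $g\le H$, and
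$$g(x)-g(\langle x\rangle_\ell)\le2^{-2\ell/3}H\qquad\text{for all positive integers }x\text{ and all }\ell .$$
Key $i$ is *active* if $g(v_i)>0$. The function $g$ is supplied only at query time.

Let $k=k_\ell=2^{1+\lfloor\ell/18\rfloor}$. The *level-$\ell$ sketch* of a block consists of 24 independent tables. Each table hashes keys pairwise independently into $k^3$ buckets. It has one counter of strength $k$ for every pair of a bucket and a truncated value. A tuple $(i,a)$ is routed to the bucket of $i$ and the value $\langle v(i,a)\rangle_\ell$. The sketch thus has
$$O\big(k^3\,2^{2\ell/3}\log(nM)\big)=O\big(2^{5\ell/6}\log(nM)\big)\tag{1}$$
counters, each of $O(\lambda(\ell+1))$ bits.

To read a table, find in each bucket the largest truncated value whose counter is nonzero, taking 0 if there is none. Apply $g$ to it, and add over the buckets. Let $X_\ell$ be the largest of the 24 readings.

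**Lemma 3.** *Suppose a block has $Z$ active keys, and let $V$ be the sum of $g(v_i)$ over the block. Then always $0\le V-X_\ell\le ZH$. If $Z\le k$, then $V-X_\ell\le2^{-2\ell/3}ZH$ except with probability at most $(2/k)^{24}$.*

*Proof.* A nonzero counter has a live tuple. Each bucket therefore contributes either 0 or at most $g(v_i)$ for one of its own keys. This gives $0\le X_\ell\le V\le ZH$.

Let $Z\le k$ and consider one table. Two active keys share a bucket with probability at most $\binom k2\cdot2/k^3\le1/k$. The counter receiving $(i,w_i)$ is zero for some active $i$ with probability at most $k/k^2$.

If neither event occurs, each active key has its own bucket, which contributes at least $g(\langle v_i\rangle_\ell)\ge g(v_i)-2^{-2\ell/3}H$. One such table suffices, and the 24 tables are independent. ∎

### 3.2 Our Result

**Theorem 2.** *In the model of Section 1.1, there is a linear sketch that returns $\hat D$ with $|\hat D-D|\le\epsilon D$ with probability at least $1-\delta$, at the following cost.*

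*(a) In general, $O(\epsilon^{-2}\log\frac1\delta\,\log(nM)\log\log N)$ bits and $O(\log\frac1\delta+\log\log\frac1\epsilon)$ worst-case time per item.*

*(b) For set streams, $O(\epsilon^{-2}\log\frac1\delta\,\log(nM))$ bits and $O(\log\frac1\delta\log\frac1\epsilon)$ worst-case time per item.*

*In both cases a query takes $O(\epsilon^{-2}\log\frac1\delta\,\log(nM))$ time.*

Here *linear* means that every stored counter is a linear function of $f$ with values in a finite abelian group. Sketches built with the same seeds can therefore be added and subtracted.

### 3.3 Idealized Algorithm

Let $K=2^\kappa$ be the least power of two that is at least $C_0/\epsilon^2$, for a sufficiently large absolute constant $C_0$. Suppose we know a unit $\tau$ for which $D/\tau$ is a constant fraction of $K$. It then suffices to estimate $D/\tau$ with additive error $O(\sqrt K)$.

We cut each $w_i/\tau$ into horizontal slices, called *tiers*. Put
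$$t_0=0,\qquad t_{r+1}=\min\{\kappa,\ \lfloor8t_r/7\rfloor+1\},$$
and let $R$ be the first index with $t_R=\kappa$. Since $t_r\ge(8/7)^{r-1}$ for $1\le r<R$,
$$R=O(\log\kappa)\qquad\text{and}\qquad\sum_{r<R}\frac1{t_r+1}=O(1).\tag{2}$$
Define $g_r(x)=\min(x/\tau,2^{t_{r+1}})-\min(x/\tau,2^{t_r})$. Whenever $D/\tau\le K$, telescoping gives
$$\frac D\tau=\sum_i\min(1,w_i/\tau)+\sum_{r<R}\sum_ig_r(w_i).\tag{3}$$
The first sum is estimated by $A(\tau)$. Tier $r$ has at most $K/2^{t_r}$ active keys.

Ideally, we would hash the keys of each tier into blocks of constant expected size, compute the sum in every block exactly, and add the results. Three difficulties stand in the way.

1. **How can large values be stored precisely?** A key may have live tuples at all values below its maximum, so precision costs space. But a tier starting at height $T$ has only $K/T$ active keys. We can afford $T^{5/6}$ counters per block and per power of two, which is what level $\log T$ uses.

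2. **How can the bias be removed?** Block sketches underestimate. At low levels they lose a constant fraction of the sum, far more than $\epsilon$. We measure the loss by giving a random $2^{-s}$ fraction of the blocks a sketch $s$ levels higher. Each extra level multiplies the size by $2^{5/6}<2$ and divides the mean squared error bound by $2^{4/3}>2$. Both the space and the variance are then convergent geometric sums.

3. **How can updates be made fast?** We use disjoint sets of blocks for the different $s$, so an update touches only constantly many counters per tier. There are $O(\log\log\frac1\epsilon)$ tiers, and the higher ones need fewer repetitions.

### 3.4 Our Algorithm

**Definition 2.** *A* tier sketch *has a value map and an integer parameter $t$ with $0\le t<\kappa$. Let $B$ be a prime in $[K/2^t,\,2K/2^t]$, and let $S=\lfloor\log B\rfloor$.*

*Keys are assigned to blocks $b\in\{0,\dots,B-1\}$ by a 26-wise independent hash function. Independently, choose a permutation $\sigma(b)=(\alpha b+\beta)\bmod B$, with $\alpha\ne0$ and $\beta$ uniform. For $1\le s\le S$, block $b$ has* type $s$ *if $2^{S-s}\le\sigma(b)<2^{S-s+1}$. The fraction of blocks of type $s$ is $p_s=2^{S-s}/B>2^{-s-1}$. Some blocks have no type.*

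**Invariant.** *Every block has a sketch at level $t$. A block of type $s$ also has sketches at levels $t+s-1$ and $t+s$. All sketches at one level use the same seeds, chosen independently of the block hash function and of $\sigma$.*

**Update Procedure.** *Find the block of the key and the type of that block. Update its sketches, of which there are at most three.*

**Output.** *Given $g$, let $X_\ell(b)$ be the reading of the level-$\ell$ sketch of block $b$. Return*
$$Y=\sum_bX_t(b)+\sum_{s=1}^S\frac1{p_s}\sum_{b\text{ of type }s}\big(X_{t+s}(b)-X_{t+s-1}(b)\big).$$

Write $\|W\|=(\mathbb EW^2)^{1/2}$ for a random variable $W$.

**Lemma 4.** *There is an absolute constant $C$ with the following property. If $g$ is admissible with height $H$, and at most $K/2^t$ keys are active, then*
$$\Big\|Y-\sum_ig(v_i)\Big\|\le C\,H\sqrt K\,2^{-7t/6}.$$

*Proof.* The seeds define $X_\ell(b)$ for every block and every level, whether or not that sketch is stored. Let $V_b$ be the true sum in block $b$, let $Z_b$ be its number of active keys, and put $e_\ell(b)=V_b-X_\ell(b)$.

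We first bound the error of one block. The variable $Z_b$ is a sum of at most $B$ indicators that are 26-wise independent and have mean at most $2/B$. Expanding the power gives $\mathbb EZ_b^{26}=O(1)$. Hence $\mathbb EZ_b^2=O(1)$ and $\mathbb E[Z_b^2\mathbf 1_{Z_b>k}]=O(k^{-24})$.

Apply Lemma 3 conditionally on the contents of the block. Since $k_\ell^{-24}\le2^{-4\ell/3}$,
$$\mathbb Ee_\ell(b)^2\le H^2\Big(\big(2^{-4\ell/3}+(2/k_\ell)^{24}\big)\mathbb EZ_b^2+\mathbb E[Z_b^2\mathbf 1_{Z_b>k_\ell}]\Big)=O(H^22^{-4\ell/3}).\tag{4}$$

Next we decompose the total error. Put $d_s(b)=X_{t+s}(b)-X_{t+s-1}(b)=e_{t+s-1}(b)-e_{t+s}(b)$, and
$$\Delta_s=\frac1{p_s}\sum_{b\text{ of type }s}d_s(b)-\sum_bd_s(b).$$
Telescoping gives
$$Y-\sum_bV_b=\sum_{s=1}^S\Delta_s-\sum_be_{t+S}(b).\tag{5}$$

Condition on everything except $\sigma$, so that the numbers $d_s(b)$ are fixed. The permutation $\sigma$ sends any two distinct blocks to a uniform pair of distinct positions. The indicators of type $s$ therefore have mean $p_s$, variance $p_s(1-p_s)$, and covariance $-p_s(1-p_s)/(B-1)$. So $\Delta_s$ has conditional mean zero and conditional variance
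$$\frac{1-p_s}{p_s}\cdot\frac{B\sum_bd_s(b)^2-\big(\sum_bd_s(b)\big)^2}{B-1}\le\frac2{p_s}\sum_bd_s(b)^2 .$$
Taking expectations and using (4),
$$\|\Delta_s\|=O\big(\sqrt{2^sB}\;H\,2^{-2(t+s)/3}\big)=O\big(H\sqrt B\,2^{-2t/3}\,2^{-s/6}\big).$$

For the last term of (5), use $2^S>B/2$ together with (4) and the triangle inequality:
$$\Big\|\sum_be_{t+S}(b)\Big\|=O\big(BH\,2^{-2t/3}B^{-2/3}\big)=O\big(H\sqrt B\,2^{-2t/3}\big).$$
Apply the triangle inequality to (5), sum the geometric series in $s$, and substitute $B\le2K/2^t$. ∎

This proof needs no independence between the errors of different blocks or different levels. That is why hash functions of constant independence suffice.

**Definition 3.** *The full sketch has three parts.*

1. *The rough estimator of Theorem 1, independent of the other parts.*
2. *$O(L)$ independent* light runs. *Each draws its own priorities and keeps a tier sketch with $t=0$ and $v(i,a)=\lfloor\pi(i,a)\rfloor$.*
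3. *For each $r<R$, a collection of $m_r$ independent* runs of tier $r$. *Each is a tier sketch with $t=t_r$ and $v(i,a)=a$. Here $m_r$ is the least odd integer that is at least $(L+t_r+3)/(2+t_r/84)$.*

**Output.** *If the rough estimator returns $-\infty$, output 0. Otherwise put $\tau=2^{J+16}/K$. Query the light runs with $g(x)=\mathbf 1_{x\ge\tau}$, and the runs of tier $r$ with $g_r$. Take the median of the light runs and the median for each tier. Output $\tau$ times the sum of these medians.*

We have $m_r=O(1+L/(t_r+1))$. By (2), the total number of runs is
$$O(L+\log\kappa).\tag{6}$$

**Theorem 3.** *The output lies in $[(1-\epsilon)D,(1+\epsilon)D]$ with probability at least $1-\delta$.*

*Proof.* The case $D=0$ is exact. Otherwise, condition on a successful outcome of the rough estimator, which has probability at least $1-\delta/4$. Then $\tau$ is a fixed power of two, and
$$2^{-23}K<D/\tau<K/100 .$$
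We estimate the terms of (3) in turn.

*The light runs.* Truncation preserves the leading bit, so $\mathbf 1_{x\ge\tau}$ is admissible with height 1. Priorities are at least 1 and $\tau$ is a power of two, so rounding a priority down does not change whether it reaches $\tau$. The number of active keys is therefore $A(\tau)$.

By Lemma 2 and the inequalities of Markov and Chebyshev, each of the events
$$A(\tau)\le K,\qquad\Big|A(\tau)-\sum_i\min(1,w_i/\tau)\Big|\le1+\sqrt K$$
has probability at least $0.99$. Given priorities for which the first event holds, Lemma 4 shows that $|Y-A(\tau)|\le10C\sqrt K$ with probability at least $0.99$. A light run thus has error $O(\sqrt K)$ with probability at least $0.97$. The median of $O(L)$ runs has this error with probability at least $1-\delta/4$.

*Tier $r$.* Put $t=t_r$ and $H=2^{t_{r+1}}\le2\cdot2^{8t/7}$. If $(1-\rho)x\le x'\le x$, then
$$g_r(x)-g_r(x')\le\min(x/\tau,H)-\min(x'/\tau,H)\le\rho H .$$
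So $g_r$ is admissible with height $H$. An active key has $w_i>2^t\tau$, so there are at most $K/2^t$ active keys.

Lemma 4 bounds the root mean square error of a run by $2C\sqrt K\,2^{-t/42}$. The error therefore exceeds $16C\sqrt K\,2^{-t/84}$ with probability at most $q=2^{-6-t/42}$. For the median to exceed this bound, at least half of the runs must do so. That has probability at most
$$2^{m_r}q^{m_r/2}=2^{-(2+t/84)m_r}\le\delta\,2^{-t-3}.$$

*The total.* The $t_r$ are distinct nonnegative integers. Hence the failure probabilities of the tiers add to at most $\delta/4$, and their error bounds add to $O(\sqrt K)$.

With probability at least $1-\delta$, the sum of the medians is thus within $O(\sqrt K)$ of $D/\tau$. The relative error is $O(1/\sqrt K)$, with an absolute constant that does not depend on $C_0$. It is at most $\epsilon$ when $C_0$ is large enough. ∎

### 3.5 Space Requirement

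**Lemma 5.** *The full sketch has $O(LK\log(nM))$ counters and occupies $O(LK\lambda\log(nM))$ bits.*

*Proof.* Consider a run with parameter $t$. It stores $O(B2^{-s})$ block sketches at level $t+s$, for each $0\le s\le S$. By (1), its counters occupy
$$O\Big(\lambda\log(nM)\,B\sum_{s\ge0}2^{-s}\,2^{5(t+s)/6}(t+s+1)\Big)=O\big(\lambda K\log(nM)\,(t+1)2^{-t/6}\big)$$
bits. There are $O(L)$ runs for each $t$, and $\sum_t(t+1)2^{-t/6}$ converges. Omitting the widths from this calculation gives the number of counters.

A run has $O(\kappa)$ levels. Each level needs constantly many hash functions, primes and array offsets, of $O(\kappa+\log(nM)+\lambda)$ bits each. In case (b) it also needs $O(\kappa)$ samplers of $O(\log(nM))$ bits each. By (6) and $\kappa^3=O(K)$, these fit within the stated bound. So does the rough estimator. ∎

### 3.6 Per Item Processing Time

**Lemma 6.** *An update takes $O(L+\log\kappa)$ time in case (a), and $O(L\kappa)$ time in case (b). A query takes $O(LK\log(nM))$ time.*

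*Proof.* Store the runs consecutively. Within a run, keep the level-$t$ sketches in an array indexed by $b$. Keep the additional sketches for type $s$ in arrays indexed by $\sigma(b)-2^{S-s}$. Index a truncated value by the position of its leading bit and the bits retained after it.

The type of a block is read from the leading bit of $\sigma(b)$. Each run therefore locates its at most $3\cdot24$ affected counters in constant time. Levels never exceed $\kappa+1$, so a counter fits in constantly many words. Case (a) follows from Lemma 1 and (6).

In case (b), we share samplers so that they are evaluated less often. For each of the $O(L)$ run numbers $j$, draw 24 independent lists of $O(\kappa)$ samplers. Use these lists in the $j$th light run and in the $j$th run of every tier. At every level, each table takes a prefix of its own list.

The 24 tables of a level remain independent, as do the light runs and the runs of any one tier. Different levels were combined only by the triangle inequality, and different tiers only by a union bound. Theorem 3 is therefore unaffected.

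Evaluating all samplers on a tuple takes $O(L\kappa)$ time and packs the results of each list into constantly many words. Each counter is then updated by a masked exclusive-or.

A query scans each counter once and computes medians by linear-time selection. All numbers involved are dyadic rationals of $O(\log(nMK))$ bits, so the arithmetic is exact. ∎

Since $K=\Theta(\epsilon^{-2})$, Theorem 3 and Lemmas 5 and 6 prove Theorem 2.

If the stream has no deletions, each counter can be replaced by one bit that is set on insertion. The same proof then gives the time bound of case (a) with the space bound of case (b), for arbitrary multiplicities. This matches the space of [13], with a worst-case update time independent of $n$ and $M$. We do not claim that this space is optimal for insertions only.

## 4 Hardness of Max-Dominance with Deletions

**Theorem 4.** *There is a constant $\epsilon_0>0$ for which the following holds. Let $\epsilon\le\epsilon_0$, $\delta\le1/3$, $M\ge2$ and $n\ge2\epsilon^{-2}L$. Any algorithm that approximates $D$ within $1\pm\epsilon$ with probability $1-\delta$ under deletions uses*
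$$\Omega\Big(\epsilon^{-2}L\,\log\frac{nM}{\epsilon^{-2}L}\Big)$$
*bits. This holds even if random bits are free, all multiplicities are 0 or 1 at all times, and at most $2n\log M$ tuples are ever live together.*

*Proof.* We use a standard consequence of Stirling's formula (see [7], Chapter VII). For some absolute constant $c\in(0,1)$,
$$\Pr[\operatorname{Bin}(d,\tfrac12)>d/2+z]\ge c\,e^{-z^2/(cd)}\qquad(d\ge1,\ 0\le z\le d/8).\tag{7}$$
Let $m=\lfloor c'\epsilon^{-2}L\rfloor$, where the constant $c'\le1$ is small enough that $e^{-256\epsilon^2m/c}\ge\sqrt\delta$. Choose $\epsilon_0\le1/256$ small enough that $m\ge10$.

Constantly many repetitions reduce the failure probability of the algorithm to $\delta'=\min(\delta,(c/21)^2)$, at a constant-factor cost in space. Note that $c\sqrt\delta>20\delta'$.

*A communication problem.* Alice holds independent uniform strings $x_0,\dots,x_{h-1}\in\{0,1\}^m$. Bob holds an index $j$, the strings $x_{>j}$, and a set $y\subseteq[m]$. He wants
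$$F(x_j,y)=\sum_{i\in y}x_j(i)$$
to within $4\epsilon m$. Alice encodes her strings as a stream and sends the memory state $\Pi$. Bob first deletes the tuples that encode $x_{>j}$. We give two encodings.

- *Using keys, with $h=\lfloor\log(n/m)\rfloor\ge1$.* Layer $j$ has its own $m$ groups of $2^j$ keys. Alice inserts value 1 at every key of group $i$ if $x_j(i)=1$. Bob inserts value 2 at all keys of the lower layers, and at the keys of the groups $i\notin y$ of layer $j$. Then
$$D=2m(2^j-1)+2^j\big(2(m-|y|)+F(x_j,y)\big)\le4m2^j .$$

- *Using values, with $h=\lfloor\frac12\log M\rfloor$.* Alice inserts $(i,2\cdot4^j)$ whenever $x_j(i)=1$. Bob inserts $(i,4^j)$ for $i\in y$, and $(i,3\cdot4^j)$ for the other $i\in[m]$. His values hide all lower layers, so
$$D=4^j\big(3(m-|y|)+|y|+F(x_j,y)\big)\le3m4^j .$$

Both streams satisfy the restrictions in the theorem. In both, Bob obtains $F(x_j,y)$ to within $4\epsilon m$ with probability at least $1-\delta'$. The larger of the two values of $h$ is $\Omega(\log(nM/m))$.

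*What the message reveals.* Fix $j$. The state $\Pi$, the strings $x_{>j}$ and the random tape $\mathcal R$ determine Bob's answer for every $y$. Call a string $x$ *consistent* if these answers are within $4\epsilon m$ of $F(x,y)$ for all but a $10\delta'$ fraction of the sets $y$. By Markov's inequality, $x_j$ is consistent with probability at least $0.9$.

Suppose two consistent strings $x,x'$ differ in $d>m/4$ places. For a uniform $y$, consistency gives
$$\Pr\big[|F(x,y)-F(x',y)|>8\epsilon m\big]\le20\delta' .$$
The difference $F(x,y)-F(x',y)$ is distributed as $\operatorname{Bin}(d,\frac12)$ minus a constant. By the symmetry of the binomial distribution and (7), with $z=8\epsilon m\le d/8$, the same probability is at least
$$c\,e^{-256\epsilon^2m/c}\ge c\sqrt\delta>20\delta' .$$
This is a contradiction. All consistent strings therefore lie in a Hamming ball of radius $m/4$, which contains at most $2^{0.82m}$ strings.

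Conditioning on whether $x_j$ is consistent bounds its Shannon entropy:
$$\mathrm H(x_j\mid\Pi,x_{>j},\mathcal R)\le1+0.9\cdot0.82m+0.1m\le1+0.84m .$$
By the chain rule, a state of $|\Pi|$ bits satisfies $hm-|\Pi|\le h(1+0.84m)$. Hence $|\Pi|\ge h(0.16m-1)=\Omega(hm)$. ∎

## 5 Conclusion

The max-dominance norm can be maintained under deletions with space quadratic in $1/\epsilon$ and update time doubly logarithmic in $1/\epsilon$. For set streams, a variant with logarithmic update time uses optimal space in the parameter range of Section 1.3. The constants in our analysis are large, and we have not tried to optimize them.

Two questions remain. Our lower bound lacks the factor $\log\log N$, so it does not show that the general space bound is tight in all parameters at once. We also do not know whether the term $\log\log\frac1\epsilon$, which counts the tiers, can be removed from the update time without increasing the space.
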